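# Self-Play Q-Learners Provably Learn to Punish: Trigger Strategies in Bertrand Oligopoly with Clocked Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated Q-learning firms charge high prices and answer a price cut with a price war. For self-play Q-learning, cooperation has been derived in the prisoner's dilemma, but with retaliation already present in the initial table. We prove that retaliation can be learned. The setting is a symmetric Bertrand game with any number of firms and prices, homogeneous or aggregative differentiated demand, and a unique pure equilibrium. Memory is *clocked*: a price mismatch is forgotten after a delay that does not depend on later play. The step size $\alpha$ is a small constant, exploration is small and decays as a slow power of time, and the monopoly price is initially valued optimistically in symmetric states. The rest of the table is arbitrary. With probability $1-e^{-\Omega(1/\alpha)}$, the monopoly price has limiting frequency one, and the greedy price after every remembered mismatch becomes the competitive price. If this price war outweighs the gain from deviating, the greedy policy converges to a subgame-perfect trigger strategy. Under the same learning conditions, the usual one-step memory in the prisoner's dilemma yields Pavlov whenever Pavlov is a strict equilibrium, even from an always-cooperate table.

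## 1. Introduction

Economists call high prices collusive when a threat sustains them: a firm that undercuts is punished, and the punishment makes undercutting unprofitable. The simulations of Calvano et al. (2020) drew attention because Q-learners appeared to discover such threats unaided. Whether these price wars are real deterrents is still disputed (Epivent & Lambin, 2024; Lopes de Moraes & De-Losso, 2026).

Bertrand, Duque, Calvano & Gidel (2025) opened a theoretical route through *self-play*, where one Q-table is trained against a copy of itself. In the prisoner's dilemma, they show that an optimistic learner moves from always-defect to the cooperative Pavlov policy. Their learner, however, starts out defecting after a unilateral defection, and the proof shows that this ranking survives. The threat is thus inherited from the initialization. They leave Bertrand games open. This raises the question we study:

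> *Can Q-learning build a credible threat from a table that contains none?*

We show that it can, and that one mechanism produces both the high price and the threat. When all firms see the same state, they consult the same row of the table and change price together. Learning then maximizes their common profit. After a mismatch, they see different states and consult different rows. These rows compete, and learning drives them to the competitive price. Together, the two behaviors form a trigger strategy.

**Contributions.** The first three results assume a small constant step size, small and slowly vanishing exploration, and an optimistic initial value for the monopoly price in symmetric states. They hold with high probability.

- In Bertrand games with a unique pure equilibrium (Assumption 2.1) and clocked memory, we identify the limit of learning (Theorem 3.2). Firms charge the monopoly price and revert to the competitive price after a mismatch. When this reversion strictly deters deviations, the greedy policy converges to a subgame-perfect equilibrium.
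- That equilibrium does not depend on the random seed. Firms that train separately therefore collude when they first meet (Corollary 3.4).
- In the prisoner's dilemma with the usual one-step memory, Pavlov is learned whenever it is a strict equilibrium, whatever the initial response to a defection (Theorem 3.5).
- In episodic training with perfect recall, adding a firm label to the state reverses the outcome: the learner becomes competitive almost surely (Proposition 3.6).

Section 2 sets up the model, Section 3 states the results and sketches the argument, and Section 4 discusses earlier work. Complete proofs are in the appendices.

## 2. Setting and Background

### 2.1 Iterated Bertrand Game

In each round, $n\ge2$ firms choose prices from a finite set $A$ of size $m$. Firm $i$ earns $r(a^i,a^{-i})$, which is symmetric in the rivals' prices. Profits are discounted by $\gamma\in(0,1)$. Write $r(a|p)$ for the profit from price $a$ when all rivals charge $p$. We assume that $r(a|a)$ has a unique maximizer $M$, the *monopoly price*.

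**Assumption 2.1 (Bertrand game).** The stage game has a unique pure Nash equilibrium $(N,\dots,N)$, with $N\ne M$, and one of the following holds.

- **(D) Differentiated goods.** Profits are $u(a^i,z^i)$, where $z^i=\sum_{j\ne i}\varphi(a^j)$ and $\varphi$ is increasing. The function $u$ is strictly increasing in $z$. The best reply $b(z)$ is unique and nondecreasing in $z$.
- **(H) Homogeneous good.** The firms quoting the lowest price $p$ share a profit $\Pi(p)>0$ equally, and the others earn nothing. The function $\Pi$ is strictly increasing, and $\Pi(p^-)>\Pi(p)/2$ for consecutive prices $p^-<p$. Here $N=\min A$.

Case (D) includes the prisoner's dilemma. It also includes logit and linear demand with positive margins and sales, on grids where best replies and the equilibrium are unique. In both cases $r(a|p)$ is nondecreasing in $p$. We set
$$R=r(M|M),\qquad P=r(N|N),\qquad T=\max_{a\neq M}r(a|M).$$

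### 2.2 Memory and Self-Play Q-Learning

A *memory* consists of a finite state set $S$, a transition map $f:S\times A^n\to S$, and a permutation $\rho$ of $S$ with $\rho^n=\mathrm{id}$. When firm 1 sees $s$, firm $i$ sees $\rho^{i-1}s$. On profiles, let $\rho a=(a^2,\dots,a^n,a^1)$. We require $f(\rho s,\rho a)=\rho f(s,a)$, and that every state can be reached from every other in fewer than $\Lambda$ rounds.

A state is *symmetric* if $\rho s=s$. Let $S_0$ be the set of symmetric states; play starts there. Equal prices at a symmetric state lead to a symmetric state. The usual one-step memory is $S=A^n$ with $f(s,a)=a$.

**Definition 2.2 (Clocked memory).** A memory is *clocked* if there is a $\rho$-invariant map $d:S\to\{0,1,\dots\}$, vanishing exactly on $S_0$, with two properties.

1. If $d(s)\ge1$, the $n$ views of $s$ are distinct, and $d(f(s,a))=d(s)-1$ for every $a$.
2. For each $s\in S_0$ there is $k(s)\geq 0$ such that $d(f(s,a))=k(s)$ whenever $n-1$ firms quote a common price and the remaining firm quotes a different one.

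Here are two examples.

- *Perfect recall in blocks.* The state is the full history of the current block of $H$ rounds. Then $k(s)=H-1-|s|$.
- *A $k$-round record.* The state is normally the last common price. A mismatch opens a transcript of play. When the transcript would exceed $k$ rounds, it is replaced by the lowest price of the last round. Then $k(s)=k$.

For composite $n$, several simultaneous deviations can produce a first mismatch that is invariant under a nontrivial rotation. Both examples record it as if all firms had quoted its lowest price.

We use the self-play update of Bertrand et al. (2025), with vanishing exploration. Let $V_t(s)=\max_aQ_t(s,a)$. Ties are broken by a fixed order.

> **Algorithm 1.** Parameters: $\alpha,\epsilon>0$ and $0<\beta\le 1/(n\Lambda)$. For $t=1,2,\dots$:
>
> 1. Independently, each firm $i$ *explores* with probability $\epsilon_t=\epsilon t^{-\beta}$, drawing $a^i_t$ uniformly from $A$. Otherwise it quotes the greedy price of the row $Q_t(\rho^{i-1}s_t,\cdot)$.
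> 2. Set $s_{t+1}=f(s_t,a_t)$ and update the single entry used by firm 1:
> $$Q_{t+1}(s_t,a^1_t)=(1-\alpha)Q_t(s_t,a^1_t)+\alpha\big[r(a^1_t,a^{-1}_t)+\gamma V_t(s_{t+1})\big].$$

The term in brackets is the *target* of the update.

### 2.3 The Trigger Policy

Let $\pi^\star$ quote $M$ at symmetric states and $N$ elsewhere. This is the Nash reversion of Friedman (1971), for a finite time. With two prices and $k=1$, it prescribes the same actions as Pavlov. Its *deterrence margin* at $s\in S_0$ is
$$\Gamma(s)=(\gamma+\dots+\gamma^{k(s)})(R-P)-(T-R).$$

If $\Gamma(s)>0$ for all $s\in S_0$, then $\pi^\star$ is a subgame-perfect equilibrium. Indeed, a one-shot deviation at a symmetric state loses at least $\Gamma(s)$. At an asymmetric state, the continuation value does not depend on current prices, and $N$ is the best reply. For a long enough record, the condition holds as soon as $\gamma>(T-R)/(T-P)$.

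## 3. Q-Learning Dynamics in the Iterated Bertrand Game

**Assumption 3.1 (Initialization).** $Q_1(s,M)\ge R/(1-\gamma)$ for every $s\in S_0$.

Any sufficiently large constant table qualifies. So does a table that quotes $M$ in every state and never retaliates.

Fix the game, the memory, $\gamma$, $\beta$ and a bound on $|Q_1|$. We say that a statement holds *with high probability* if there are $\alpha_0,\epsilon_0,c>0$ such that it has probability at least $1-2|S|e^{-c/\alpha}$ for all $\alpha\le\alpha_0$, all $\epsilon\le\epsilon_0$ and all admissible initial tables.

### 3.1 Convergence to the Trigger Policy

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold and that the memory is clocked. With high probability:*

1. *The fraction of rounds in which all firms quote $M$ tends to one.*
2. *From some round on, the greedy price at every asymmetric state is $N$.*
3. *At each $s\in S_0$ with $\Gamma(s)>0$, the greedy price is $M$ from some round on. At each $s\in S_0$ with $\Gamma(s)<0$, it differs from $M$ infinitely often.*

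*In particular, if $\Gamma>0$ on $S_0$, the greedy policy eventually equals the subgame-perfect equilibrium $\pi^\star$ at every state.*

Parts 1 and 2 need no incentive condition. Monopoly prices and price wars therefore appear even when the wars are too mild to deter, so observing a price war does not establish that prices are in equilibrium. Unilateral price increases trigger the same wars as price cuts, a pattern that Epivent & Lambin (2024) found in simulations of independent learners.

The analysis of symmetric states needs neither Bertrand structure nor a clock.

**Proposition 3.3.** *Take any symmetric game with a unique maximizer $M$ of $r(a|a)$, any memory, and $\eta>0$. Under Assumption 3.1, with high probability, every $s\in S_0$ satisfies:*

- *(a) $Q_t(s,M)\ge R/(1-\gamma)-\eta$ for all $t$;*
- *(b) $V_t(s)\le R/(1-\gamma)+\eta$ for all large $t$;*
- *(c) the fraction of visits to $s$ at which nobody explores and $M$ is greedy tends to one.*

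*Proof sketch of Theorem 3.2.* There are three phases.

- **Phase 1: symmetric states (Appendix B).** A greedy price at a symmetric state is quoted by everyone, so it is evaluated at the common profit. Any price other than $M$ loses value quickly while it is greedy. The value of $M$ is eroded only by exploration, and it recovers faster than it erodes. This holds whatever the asymmetric rows contain.
- **Phase 2: asymmetric states (Appendix C).** The $n$ views of an asymmetric state act as $n$ separate learners. Only firm 1's row is updated, and by symmetry this row is uniformly random. One row can therefore be updated many times while the others stand still. We build a bounded sequence of such coincidences that brings any $n$ rows to the Nash equilibrium. It almost surely occurs, and the equilibrium then persists. Induction on the clock covers all states.
- **Phase 3: deterrence (Appendix D).** Once the price war is learned, exploration at symmetric states reveals the true cost of deviating. The sign of $\Gamma(s)$ decides whether $M$ stays greedy. ∎

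The limit does not depend on the run, so a union bound gives the following.

**Corollary 3.4 (Separate training).** *In the setting of Theorem 3.2, suppose $\Gamma>0$ on $S_0$. Let each firm $i$ train a private table by Algorithm 1, with its own seed, admissible initial table, $\alpha_i\le\alpha_0$ and $\epsilon_i\le\epsilon_0$. With probability at least $1-2|S|\sum_ie^{-c/\alpha_i}$, after finitely many training rounds the $n$ greedy policies form a subgame-perfect equilibrium with monopoly prices when played against each other.*

### 3.2 One-Step Memory in the Prisoner's Dilemma

The one-step memory is not clocked, because a second mismatch prolongs the asymmetry. With two prices, the argument can be adapted (Appendix E).

**Theorem 3.5.** *Consider the prisoner's dilemma with one-step memory, $\beta\le1/4$ and $\gamma(R-P)>T-R$. Suppose $Q_1(\mathrm{CC},\mathrm C)$ and $Q_1(\mathrm{DD},\mathrm C)$ are at least $R/(1-\gamma)$. With high probability, the greedy policy is Pavlov from some round on.*

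The other six entries are arbitrary, so the initial policy may be always-cooperate.

### 3.3 Labels Remove Collusion

Consider *episodic* training with perfect recall in blocks of $H$ rounds. The last round of each block has no continuation term in its target, and $\beta\le1/(nH)$. In the *labelled* variant, a uniformly random rotation assigns the labels $1,\dots,n$ to the firms at the start of each block. Each firm's state then includes its label. The table is still shared.

**Proposition 3.6.** *Suppose Assumption 2.1 holds.*

1. *Without labels, Theorem 3.2 holds for episodic training if $Q_1(s,M)\ge R(1+\gamma+\dots+\gamma^{H-1-|s|})$ at symmetric histories.*
2. *With labels, for any initial table and all small enough $\alpha$ and $\epsilon$, the greedy price is almost surely $N$ at every state from some round on.*

The proof is in Appendix F.

## 4. Related Work

**Q-learning with memory.** The closest work is Bertrand et al. (2025), from which we take the algorithm and the use of optimism (see also Even-Dar & Mansour, 2001). They treat constant exploration over $O(1/\alpha)$ rounds, under different initial conditions, so Theorem 3.5 complements their result.

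For independent learners in the prisoner's dilemma, Liu, Xu & Zhao (2026) give conditions under which cooperation has positive limiting frequency, and they show how one-period punishment arises along the way. Askenazi-Golan et al. (2024) prove a folk theorem through local convergence. Chica, Guo & Lerman (2025) derive high prices from inequalities on the table at the end of exploration. Wang & Wu (2026) obtain selection of collusive approximate equilibria for a different learning rule, based on hypothesis testing. We know of no earlier proof that Q-learning reaches a collusive subgame-perfect equilibrium of a many-price Bertrand game from arbitrary off-path values.

**Q-learning without memory.** Dolgopolov (2024) and Xu & Zhao (2024) show that rare uniform exploration selects the Nash equilibrium in the prisoner's dilemma and in Bertrand-style duopolies. Phase 2 borrows their strategy, which goes back to Young (1993), of exhibiting a favorable chain of rare events. Our construction handles $n$ rows, real-valued tables and adversarial errors in continuation values. Its second stage is the monotone best-reply ascent of Milgrom & Roberts (1990). Conjeaud, Abel & Kalogeratos (2026) study numerically how asynchronous price updates affect collusion.

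**Learning against a copy.** Banchio & Mantegazza (2022) explain cooperation by synchronized switching between actions. Bell et al. (2021) study learners whose environment responds to their policy. Maximizing the common payoff is the Kantian rule of Roemer (2010). Bharadwaj, Gujar & Narahari (2026) learn it by discarding mismatched rounds, which gives always-cooperate in the prisoner's dilemma. Here those rounds are kept, and they produce the threat. Cooperating only after unanimous play also resembles the all-or-none strategies of Hilbe et al. (2017).

## 5. Conclusion and Limitations

Under our assumptions, a shared table acts as a cartel while the firms see the same state and as $n$ competitors once they do not. This is enough for Q-learning to find a trigger strategy, including its off-path behavior.

The results are asymptotic and give no useful bound on the learning time. They rely on optimism, deterministic profits, a unique stage equilibrium, and updates from one firm's experience. The prices charged during a war are learned, but its length is set by the memory. Sliding-window memories with more than two prices remain open beyond Proposition 3.3. There, a new mismatch extends the war, so the war is itself a repeated game and may have several equilibria.

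## Appendix A. Preliminaries

**Normalization.** Subtract $R$ from all profits and $R/(1-\gamma)$ from all entries, so that $R=0$. Choose $B$ with $|Q_1|\le B/2$ and $|r|\le(1-\gamma)B/2$. All entries and targets then stay in $[-B/2,B/2]$, and an update moves an entry by at most $\alpha B$.

**Constants.** Let $\Delta$ be the smallest nonzero difference between two stage profits. Fix $\eta\le\Delta/10$, with $\eta\le|\Gamma(s)|/4$ whenever $\Gamma(s)$ is defined and nonzero. Next choose $\theta\le1$ with $2B\theta<(1-\gamma)\eta$, small enough for Appendix B. Finally take
$$\alpha\le\beta\theta/4,\qquad \epsilon\le\theta/(2e^2n).$$
Let $L$ satisfy $(1-\alpha)^LB\le\eta$. A number of steps is *bounded* if it is at most a constant depending only on these parameters.

**Recurrence.** Fix a state $s$ and a profile $a$. In the $\Lambda$ rounds after time $t$, with conditional probability at least $(\epsilon_{t+\Lambda}/m)^{n\Lambda}$, the state $s$ is reached and all firms explore there and draw $a$. These bounds have a divergent sum over disjoint blocks, since $\beta n\Lambda\le1$. By the conditional Borel–Cantelli lemma, this almost surely happens infinitely often.

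**Marks.** In the sequence of visits to a symmetric state, *mark* those at which some firm explores. In the sequence of updates of an entry, mark those at which some rival of firm 1 explores, and call the others *honest*. A sequence of marks $\chi_j\in\{0,1\}$ is *sparse* if, for every $\ell$, any $\ell$ consecutive terms contain at most $\theta(\ell+1/\alpha)$ marks. For a sparse sequence and summable weights $1\ge w_0\ge w_1\ge\dots\ge0$, summation by parts gives
$$\alpha\sum_{i\ge0}w_i\chi_{j-i}\le\theta\Big(1+\alpha\sum_{i\geq 0}w_i\Big).\tag{1}$$

**Lemma A.1.** *With probability at least $1-2|S|e^{-\theta/(2\alpha)}$, all visit sequences are sparse. Almost surely, every update sequence is sparse from some index on.*

*Proof.* The $j$-th term of either kind of sequence occurs at a time $t\ge j$. Exploration by rivals is independent of firm 1's price. So the term is marked with conditional probability at most $n\epsilon j^{-\beta}$.

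Let $h=\lceil1/\alpha\rceil$ and $\nu=\lceil\theta h/2\rceil$. The window of $h$ terms starting at $j$ contains at least $\nu$ marks with probability at most
$$\binom h\nu(n\epsilon j^{-\beta})^\nu\le e^{-\nu}j^{-\beta\nu}.$$
As $\beta\nu\ge2$, the sum over $j$ is at most $2e^{-\nu}$. If no window has $\nu$ marks, any $\ell$ consecutive terms contain at most $\theta(\ell+h)/2\le\theta(\ell+1/\alpha)$ marks. A union bound and Borel–Cantelli finish the proof. ∎

Let $\mathcal E$ be the event that all visit sequences are sparse. The high-probability statements will be shown to hold almost surely on $\mathcal E$.

**Lemma A.2 (Tracking).** *Let $I$ be an interval meeting $[-B/2,B/2]$. Suppose that, from some update on, an entry has a sparse update sequence and its honest targets lie in $I$. After $j$ more updates, its distance to $I$ is at most $(1-\alpha)^j$ times the initial distance, plus $2B\theta$.*

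*Proof.* The distance to $I$ is convex, and every target is within $B$ of $I$. Apply (1) with $w_i=(1-\alpha)^i$. ∎

**Lemma A.3.** *Consider successive trials, each of which is a success, a failure or void. Suppose $\mathbb P(\text{success}\mid\text{past})\ge\omega\,\mathbb P(\text{not void}\mid\text{past})$ for some $\omega\in(0,1]$. With probability at least $\omega^K$, no failure occurs before the $K$-th success.*

*Proof.* Consider the process equal to $\omega^{K-\#\text{successes}}$ before the first failure and to $0$ afterwards, stopped at the $K$-th success. It is a submartingale in $[0,1]$ that starts at $\omega^K$. ∎

## Appendix B. Symmetric States: Proof of Proposition 3.3

We work on $\mathcal E$. The constants $C_1,C_2$ below do not depend on $\theta$ or $\alpha$.

**Step 1: the total overestimate is $O(1/\alpha)$.** Define $U_0=B$ and $U_{l+1}=\gamma U_l+(2m+3)B\theta$, and let
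$$E_l=\sum_{t:\,s_t\in S_0}\big(V_t(s_t)-U_l\big)^+ .$$
Then $E_0=0$. Fix $l$ and $s\in S_0$, and put $\kappa=\gamma U_l+\alpha B$. Let $\Phi_j=\sum_a(Q(s,a)-\kappa)^+$ just before the $j$-th visit to $s$.

If this visit is unmarked and occurs at time $t$, then $s_{t+1}\in S_0$, and we set $e_j=(V_{t+1}(s_{t+1})-U_l)^+$. Otherwise set $e_j=0$. Summed over all visits to all symmetric states, the $e_j$ total at most $E_l$.

At an unmarked visit with greedy price $a$, the target is at most
$$r(a|a)+\kappa+e_j,\tag{2}$$
and $r(a|a)\le0$. The greedy entry contributes at least $\Phi_j/m$ to $\Phi_j$. At a marked visit, $\Phi$ rises by at most $\alpha B$, and $\Phi_j/m\le B$. In both cases,
$$\Phi_{j+1}\le(1-\alpha/m)\Phi_j+\alpha e_j+2\alpha B\chi_j .$$
Unrolling and using (1) gives $\Phi_j\le X_j+2(m+1)B\theta$, where $X_j\ge 0$ and $\sum_jX_j\le m^2B/\alpha+m\sum_je_j$. At the $j$-th visit, $V(s)\le\kappa+\Phi_j\le U_{l+1}+X_j$. Hence
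$$E_{l+1}\le|S|m^2B/\alpha+mE_l .$$

Now fix $l$ with $\gamma^lB\le\eta/4$, and require $(2m+3)B\theta\le(1-\gamma)\eta/4$. Then $U_l\le\eta/2$, $\kappa\le\eta$ and $E_l\le C_1/\alpha$. A row changes only when its state is visited, so the finiteness of $E_l$ proves (b).

**Step 2: $M$ is usually greedy.** Suppose (a) holds up to time $t$, and consider the visits to $s$ up to that time. Call a visit *good* if it is unmarked and $M$ is greedy.

At an unmarked visit with greedy price $a\ne M$, the entry is at least $-\eta$. By (2), its target is at most $-\Delta+\eta+e_j$. So $\sum_{a\ne M}Q(s,a)$ falls by at least $\alpha(\Delta/2-e_j)$. This sum is unchanged at good visits, rises by at most $\alpha B$ at marked visits, and has range at most $mB$. Since $\sum_j e_j\le C_1/\alpha$, every run of consecutive visits satisfies
$$\#\{\text{visits that are not good}\}\le C_2\big(1/\alpha+\#\{\text{marked visits}\}\big).\tag{3}$$
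If $\theta\le1/(2C_2)$, any $\ell$ consecutive visits therefore include at least $\ell/2-2C_2/\alpha$ good ones.

**Step 3: optimism persists.** Let $Y=(-\gamma\eta-Q(s,M))^+$, which is initially zero. At a good visit the target is at least $-\gamma\eta$, so $Y$ shrinks by a factor $1-\alpha$ or better. A marked visit raises $Y$ by at most $\alpha B$. Other visits leave it unchanged.

Apply (1) with $w_i=\min(1,e^{2C_2-\alpha i/2})$. This gives $Y\le4(C_2+1)B\theta$, which is at most $(1-\gamma)\eta$ for small $\theta$. So (a) holds at time $t+1$, and by induction at all times.

Finally, marked visits have density zero, by the martingale law of large numbers and $\epsilon_t\to0$. Then (3) gives (c). ∎

## Appendix C. Asymmetric States

Let $W_0=0$ and $W_d=(1+\gamma+\dots+\gamma^{d-1})P$. We prove by induction on $d$ that, from some round on,
$$|V(s)-W_d|\le\eta\quad\text{whenever }d(s)=d,\tag{4}$$
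and that the greedy price at these states is $N$ if $d\ge1$. Proposition 3.3 gives the case $d=0$.

Fix an orbit $O=\{s,\rho s,\dots,\rho^{n-1}s\}$ with clock $d\ge1$. Let $q_1,\dots,q_n$ be its rows, with $\gamma W_{d-1}$ subtracted. At a visit to $O$, the firms consult different rows. Only the row of firm 1, the *active* row, is updated. Its target is the stage profit plus an error $\xi$. By the induction hypothesis, $|\xi|\le\gamma\eta$ from some round on.

### C.1 The Active Row Is Uniform

Cut the play into *excursions* at the visits to $S_0$. Each excursion visits $O$ at most once. Let $\mathcal H_j$ be generated by the time of the $j$-th visit to $O$ and by the history before the excursion that contains it. This is a filtration, and $\mathcal H_j$ determines the rows of $O$ at that visit.

**Lemma C.1.** *Given $\mathcal H_j$, the active row at the $j$-th visit is uniform and independent of that round's exploration.*

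*Proof.* The clock strictly decreases during an excursion, so no row is consulted after being updated. The excursion thus has the law it would have with the table frozen at its start. It starts from a symmetric state, so this law is invariant under $\rho$. The event that $O$ is visited at a given time is also invariant, and $\rho$ acts transitively on $O$. Exploration in that round uses fresh randomness. ∎

### C.2 A Bounded Route to Equilibrium

Let $z_i$ be the aggregate of the greedy prices of the rows other than $i$. In case (H), let $z_i$ be the profile of these prices, and write $u=r$. An *update of $(i,a)$* moves $q_i(a)$ a fraction $\alpha$ toward $u(a,z_i)+\xi$, where an adversary picks $|\xi|\le\eta$.

Before each visit, a planner issues one of two orders.

- **Force $i$.** The greedy entry of row $i$ is updated. This order is always *executed*.
- **Try $(i,a)$.** The adversary either *executes* the order, updating $(i,a)$, or updates the greedy entry of a row of its choice.

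A *sweep* of row $i$ tries each price in turn until that order has been executed $L$ times. The rows are *accurate* if $|q_i(a)-r(a|N)|\le2\eta$ for all $i$ and $a$.

**Lemma C.2.** *There are a plan and a bound $K$ such that, from any rows and against any adversary, the rows are accurate by the time $K$ orders have been executed.*

*Proof in case (D).* Let $v(z)=u(b(z),z)$. Call row $i$ *$z$-optimistic* if $q_i(a)\ge u(a,z)-2\eta$ for all $a$. Call it *$z$-settled* if, in addition, its greedy price is $b(z)$ and $q_i(a)\le v(z)+2\eta$ for all $a\ne b(z)$. We use three facts.

**(F1)** A $z$-optimistic row is $z'$-optimistic for $z'\le z$. It remains $z$-optimistic under any update made while $z_i\ge z$. Both claims follow from the monotonicity of $u$.

**(F2)** If row $i$ is $z$-optimistic and $z_i=z$, a bounded number of forced updates makes it $z$-settled. Indeed, $z_i$ does not change during these updates. A greedy entry other than $b(z)$ is at least $v(z)-2\eta$ and has target at most $v(z)-\Delta+\eta$. If $b(z)$ is greedy but the row is unsettled, that entry exceeds $v(z)+2\eta$ and has target at most $v(z)+\eta$. Either way, $\sum_aq_i(a)$ falls by at least $\alpha\eta$.

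**(F3)** If row $i$ is $z$-settled and $z_i>z$, updating the entry $b(z)$ leaves it $z$-settled. The target is at least $v(z)+\Delta-\eta$, which exceeds all the other entries.

*Holding rows.* The planner keeps a set of *held* rows, each with a level $\lambda_i$. It applies two rules, in this order of priority.

1. If a held row $i$ is not $\lambda_i$-settled, force it.
2. Otherwise, if a held row has $z_i<\lambda_i$, lower $\lambda_i$ to $z_i$ for one such row and return to rule 1.

When neither rule applies, the situation is *calm*. Tries are issued only at calm times. By (F1)–(F3), at most one held row is unsettled at any time, and that row is $\lambda_i$-optimistic with $z_i=\lambda_i$.

Once a row has settled at a level, it can become unsettled at that level only by a change of greedy price. Each forced update then lowers $\sum_{a\ne b(\lambda_i)}q_i(a)$ by at least $\alpha\eta$. Only executed tries can raise this sum, by at most $\alpha B$ each. So the number of forced updates is bounded whenever the numbers of level assignments and executed tries are bounded.

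*Stage 1: hold every row.* Take a row $i$ that is not held, and sweep it repeatedly. Stop at the first calm time at which it is $z_i$-optimistic, and hold it with $\lambda_i=z_i$.

After one sweep, the row is optimistic for the smallest possible aggregate. Suppose it is $z$-optimistic at the start of a sweep during which the planner does not stop. Then $z_i>z$ at each of its updates, so it ends the sweep optimistic for the next larger aggregate. There are finitely many aggregates, so the number of sweeps is bounded. Repeat for each row. Levels only decrease in this stage.

*Stage 2: raise the levels.* At a calm time, suppose some row has $z:=z_i>\lambda:=\lambda_i$. Release it and sweep it once, starting with the price $b(z)$. We claim that its greedy price stays in $\{b(\lambda),b(z)\}$.

Both prices are at least $b(\lambda)$. So, as long as the claim holds, no other level is lowered, and $z_i=z$ at every calm time. While $b(z)$ is being tried, the entries outside this pair are untouched and stay ranked below $b(\lambda)$, as in (F3). Afterwards $q_i(b(z))\ge v(z)-2\eta$. The entries outside the pair never exceed $v(z)-\Delta+2\eta$, because $v(\lambda)\le v(z)-\Delta$. This proves the claim.

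After the sweep, every entry of the row is within $2\eta$ of $u(a,z)$. The row is therefore $z$-settled, and we hold it at level $z$. Each repetition raises one level and lowers none. After boundedly many repetitions, $z_i=\lambda_i$ for all $i$.

*Stage 3: make the rows accurate.* Each greedy price is now a best reply to the others, so all of them equal $N$. Sweep every row while holding all rows. Every update is made against rivals quoting $N$, so the rows become accurate.

*Proof in case (H).* Call the rows *$p$-ready* if $q_i(a)\ge r(a|p)-2\eta$ for all $i$ and $a$. This implies readiness for all lower prices. It survives any update made while all greedy prices are at least $p$.

Sweep all rows repeatedly until they are $p$-ready for the current lowest greedy price $p$. As in Stage 1, this takes at most $m$ sweeps of each row.

If $p>N$, leave one row at $p$ and force another until its greedy price is below $p$. Every price at least $p$ earns strictly less than $r(p^-|p)$, so this takes boundedly many steps, as in (F2). Repeat until some row quotes $N$. Then force each other row until it quotes $N$. This is again bounded, since all other prices earn strictly less than $r(N|N)$.

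Now (F2) applies to each row against rivals quoting $N$. Settle and hold the rows one at a time, and run Stage 3, which meets no other rival profile. ∎

### C.3 Completing the Induction

Start the plan at the $j$-th visit to $O$, and treat each visit as a trial.

- A forced order succeeds if row $i$ is active and nobody explores.
- A try succeeds if row $i$ is active, firm 1 alone explores, and it draws $a$. It is void if nobody explores.
- Any other outcome is a failure.

Once the plan has ended or $|\xi|>\eta$ has occurred, count all further trials as successes. By Lemma C.1, Lemma A.3 applies with $\omega=1/(2n^2m)$. By recurrence, infinitely many trials are not void.

Let $\mathcal A_j$ be the event that, at some visit from the $j$-th on, the rows are accurate or $|\xi|>\eta$. We have shown that $\mathbb P(\mathcal A_j\mid\mathcal H_j)\ge\omega^K$. For $i\le j$ we have $\mathcal A_j\subseteq\mathcal A_i$, so Lévy's zero–one law gives $\mathbb P(\mathcal A_i)=1$ for every $i$. On $\mathcal E$, the induction hypothesis then shows that the rows are accurate infinitely often.

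Choose such a visit late enough that, from then on, $|\xi|\le\gamma\eta$ and all update sequences are sparse. While all rows have greedy price $N$, honest targets are within $\gamma\eta$ of $r(a|N)$. By Lemma A.2, the entries then stay within $2\eta+2B\theta<\Delta/2$ of $r(a|N)$, which keeps $N$ greedy. By induction on visits, $N$ is greedy forever. The limiting error is at most $\gamma\eta+2B\theta<\eta$, which gives (4). ∎

## Appendix D. Proof of Theorem 3.2

Part 2 was proved in Appendix C. For part 1, a good visit is followed by a symmetric state, and any other visit to $S_0$ is followed by at most $\max_sd(s)$ asymmetric rounds. Proposition 3.3(c) concludes.

For part 3, fix $s\in S_0$ and consider late rounds. If $p$ is greedy at $s$, an honest update of $(s,a)$ has target $r(a|p)+\gamma V(s')$. By (4), $V(s')\le\eta$ in all cases, and $|V(s')-W_{k(s)}|\le\eta$ if $a\ne p$.

Let $\bar p$ be the highest price that is greedy at $s$ infinitely often, and suppose $\bar p>M$. The honest targets of $(s,\bar p)$ are eventually at most $r(\bar p|\bar p)+\eta\le-\Delta+\eta$. Lemma A.2 then gives $Q(s,\bar p)<-\eta\le Q(s,M)$ eventually, a contradiction. So the greedy price is eventually at most $M$.

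Note that $T+\gamma W_{k(s)}=-\Gamma(s)$. For $a\ne M$, the honest targets are thus eventually at most $-\min(\Delta,\Gamma(s))+\eta$. If $\Gamma(s)>0$, Lemma A.2 gives $Q(s,a)<-\eta\le Q(s,M)$ eventually.

If $\Gamma(s)<0$ and $M$ were eventually always greedy, the best deviation would have honest targets at least $|\Gamma(s)|-\eta$. Its entry would eventually exceed $\eta$, contradicting Proposition 3.3(b). ∎

## Appendix E. Proof of Theorem 3.5

After normalization, $T>0>P>F$, where $F=r(\mathrm C|\mathrm D)$. Also $T+\gamma P=-\Gamma\le-4\eta$, where $\Gamma$ is the margin for $k=1$. Let $x=\mathrm{DC}$ and $y=\mathrm{CD}$. In either state, the targets are as follows. By Proposition 3.3, $|\xi|\le\gamma\eta$ eventually on $\mathcal E$.

| Own action, rival's action | Target | Next state |
|---|---|---|
| C, C | $\xi$ | symmetric |
| D, D | $P+\xi$ | symmetric |
| D, C | $T+\gamma V(x)$ | $x$ |
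| C, D | $F+\gamma V(y)$ | $y$ |

An asymmetric round is an *opening* if it follows a symmetric state. As in Lemma C.1, the active row at an opening is uniform.

**Eventual bounds.** Every entry is updated infinitely often, so its upper and lower limits lie between those of its targets. Profits are at most $T$, so all upper limits are at most $T/(1-\gamma)$. Playing C earns at most $0$. Playing D in $x$ or $y$ eventually has target at least $\min(P-\eta,\,T+\gamma Q(x,\mathrm D))$. Hence, eventually,
$$|\xi|\le\eta,\qquad Q(x,\mathrm C)\le\frac{\gamma T}{1-\gamma}+\eta,\qquad Q(x,\mathrm D),\,Q(y,\mathrm D)\ge P-2\eta.\tag{5}$$

We give a plan, valid while (5) holds, that starts at a symmetric state. It may force the active row at an opening. It requires that nobody explores in asymmetric rounds, except for executed tries.

**Alternation.** Suppose $x$ prefers C and $y$ prefers D. Play then alternates between $x$ and $y$, and the two greedy entries contract toward a fixed point. At this fixed point,
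$$Q(x,\mathrm C)=\frac{F+\gamma T}{1-\gamma^2}<\frac{F-\gamma^2P}{1-\gamma^2}\le P-\Delta .$$
By (5), one of the two rows changes its greedy action within boundedly many rounds. If $x$ changes, the next round is (D, D) from $y$. If $y$ changes, it is (C, C) from $x$.

**Stage 1: reach a symmetric state with $x$ preferring D.** At each opening where both rows prefer C, try $(x,\mathrm D)$. Let alternations run to their end. By (5), an executed try raises $Q(x,\mathrm D)$ by at least
$$\alpha\big(T-(1-\gamma)V(x)\big)\ge\alpha(1-\gamma)(T-\eta).$$
This entry is not otherwise updated while $x$ prefers C, so boundedly many executed tries suffice.

If a try itself makes D greedy, play stays at $x$. Let it run until $Q(x,\mathrm D)\ge T/(1-\gamma)-\eta$, which takes boundedly many rounds. Then try for the rival alone to explore and draw D. Play returns to a symmetric state, and $x$ still prefers D because $T>2\eta+\alpha B$.

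Here a trial runs from one opening where both rows prefer C to the next, or until $x$ prefers D at a symmetric state or the final wait begins. It has a bounded number $K'$ of asymmetric rounds. If it starts at time $t$, it contains an exploration with probability at most $2K'\epsilon_t$. It consists of the executed try and no other exploration with probability at least $2^{-K'}\epsilon_t/8$. So Lemma A.3 applies. Each round of the final wait is a separate trial.

**Stage 2: bring all four entries to at most $P+2\eta$.** We use two routines.

A *reset*, used when $x$ prefers D, forces openings in $y$ until $y$ prefers D and $V(y)\le P+2\eta$. Only row $y$ is updated, always against D. Each greedy update of C lowers that entry by at least $\alpha\eta$. So does each update of D above $P+2\eta$, and no update takes it back above that level. A reset is therefore bounded.

A *repair*, used when $x$ prefers C, $y$ prefers D and $Q(y,\mathrm C)\le P+2\eta$, runs one alternation. Row $y$ cannot switch during it, because its target is at least $T+\gamma(P-2\eta)>P+2\eta$. So the repair ends with $x$ preferring D and with $Q(x,\mathrm D)$ unchanged.

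Now reset, force one opening in $x$, repair if needed, and repeat. Each repetition lowers $Q(x,\mathrm D)$ by at least $\alpha\eta$ until it is at most $P+2\eta$. Finish with a reset.

**Stage 3: lower the values of C.** Reset whenever $y$ prefers C, and repair whenever $x$ does. At the other openings, try $(x,\mathrm C)$ and then $(y,\mathrm C)$, until each has been executed $L$ times.

In this stage, C is played only against D, and row $x$ is updated only against D. Since $T+\gamma(P+2\eta)\le0$, the table of targets shows that the bounds
$$V(x)\le P+2\eta,\qquad Q(y,\mathrm C)\le P+2\eta,\qquad V(y)\le0$$
persist. Every update of C thus has target at most $F$. Each greedy update of C lowers $Q(x,\mathrm C)+Q(y,\mathrm C)$ by at least $\alpha\eta$, and only tries can raise this sum. The number of resets and repairs is therefore bounded. After a final reset, both rows satisfy
$$|Q(\cdot,\mathrm D)-P|\le2\eta,\qquad Q(\cdot,\mathrm C)\le F+\eta.\tag{6}$$

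**Conclusion.** Outside Stage 1, each asymmetric round is a trial as in Appendix C.3. The same zero–one argument shows that (6) holds infinitely often.

From a late enough such time, Lemma A.2 keeps (6) valid up to an error $2B\theta$. Indeed, while both rows prefer D, the honest targets of D are within $\gamma\eta$ of $P$, and those of C are at most $F$. So both rows prefer D forever, and eventually $|V(x)-P|\le\eta$ and $|V(y)-P|\le\eta$. The argument for part 3 in Appendix D, with $k=1$, shows that C is eventually greedy at CC and DD. ∎

## Appendix F. Proof of Proposition 3.6

Subtract $R$ from all profits, and subtract $R(1+\gamma+\dots+\gamma^{H-1-|s|})$ from the row of each history $s$. The update becomes the normalized update of Appendix A, except that the continuation value in the last round of a block is exactly $0$. Every history and profile can be reached within one block, so recurrence holds for $\beta\le1/(nH)$.

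Without labels, Appendices B–D use the continuation value of that last round only through bounds that $0$ satisfies. Taking $e_j=0$ in that round, they apply unchanged.

With labels, every orbit has $n$ elements. Let the clock be the number of rounds left in the block. The first state of a block is uniform on its orbit, so the law of a block is invariant under $\rho$. Lemma C.1 thus holds with blocks in place of excursions. The base case of (4) holds exactly, without the event $\mathcal E$ or any optimism. The induction of Appendix C then shows that, almost surely, $N$ is eventually greedy at every state. ∎
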